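# Polynomial Rates for the Pathwise Safety Regret of Preview in Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that knows all future disturbances stays safe whenever this is physically possible. We ask how much the safe set must be enlarged for a controller with $p$-step preview to stay inside it in all of those scenarios, and call the least relative enlargement the pathwise safety regret. We study discrete-time linear systems whose safe set is a convex compact neighborhood of the origin, where averaging gives a regret of $O(1/p)$. When the safe set is the product of a strongly convex state set and a convex input set, we prove faster rates that depend on the controllable modes. The regret is $O(p^{-2})$ if these modes lie all inside or all outside the unit circle, $O(p^{-2}\log^2p)$ if none lies on it, and $O(p^{-4/3})$ if those on it form position–velocity pairs. Each of the four rates is attained by a system with an ellipsoidal state set and sufficiently rich disturbances. In that setting, a planar mass with box input constraints has regret of exact order $p^{-1}$ as an oscillator, $p^{-4/3}$ as a double integrator, and $p^{-2}\log^2p$ as an inverted pendulum.

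**Index Terms.** Preview control, safety control, controlled invariant sets, regret.

## I. Introduction

Maps and forward-looking sensors reveal disturbances before they act on a system. Liu and Ozay [1] measure the benefit for safety through the maximal robust controlled invariant set (RCIS) $C_{max,p}$ of the system augmented with $p$ previewed disturbances. Their benchmark is the *disturbance collaborative system*, in which the disturbance is a second control input. For linear systems, under convexity, stabilizability and interiority assumptions, they prove that the projection of $C_{max,p}$ onto the original states converges exponentially to the maximal controlled invariant set $C_{max,co}$ of this benchmark. They call the remaining distance the safety regret.

This comparison concerns initial states. A state lies in the projection as soon as one initial preview is favorable, so the comparison does not reveal which disturbance sequences can be handled. It also needs $C_{max,p}$ to be nonempty, which fails if even one sequence defeats the system from every state. For instance, no vehicle can follow every sequence of sharp turns, but one would like a lane-keeping controller to follow every road that can be driven at all.

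In this work, we therefore compare with the collaborative system one trajectory at a time:

*How much must the safe set be enlarged so that a single controller with $p$-step preview handles every initial state and disturbance sequence occurring in a safe trajectory of the collaborative system?*

We call the answer the *pathwise safety regret* $r_p$. For linear systems whose safe set is a convex compact neighborhood of the origin, our contributions are as follows.

- We reduce the control problem to joining two safe trajectories over a finite window. Linear interpolation then gives $r_p=O(1/p)$ (Section III).
- For a strongly convex state set and a separate convex input set, we prove the rates $p^{-4/3}$, $p^{-2}\log^2p$ and $p^{-2}$ under three conditions on the controllable modes. If the joint state-input set is strongly convex, the rate $p^{-2}$ holds for all linear dynamics. These bounds need no assumption on the disturbance set (Section IV).
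- For ellipsoidal state constraints and sufficiently rich disturbances, we show that no system with a controllability index of at least three has regret of smaller order than $p^{-2}$ (Section V).
- For the same state constraints and disturbances, we show that the other three rates are attained within a one-parameter family of mechanical systems with box input constraints (Section VI).

### A. Related Works

The closest works are [1] and its predecessor [2], which introduces the collaborative system and computes the tolerable disturbance size for Brunovský systems with box constraints. For quadratic or strongly convex costs summed over time, regret decays exponentially with the preview horizon [3], [4], and preview $H_\infty$ controllers approach the noncausal optimum [5]. In [6], regret in a quadratic cost is minimized subject to robust constraints. These results do not bound the constraint violation at every step when only the realized disturbance sequence is known to be feasible.

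Averaging finite-horizon plans is a known way to obtain $1/p$ guarantees in online optimization [7], and it has also been studied under ramp constraints [8]. Our $O(1/p)$ bound adapts that idea and serves as a baseline. Following a reference by linear feedback is standard in tube MPC [9]. Xu [10] tracks averaged trajectories by feedback on the controllable subspace, and uses strong convexity of a summed cost to pay for changing the weights. We use curvature in a similar way, but a constraint requires the payment at each time separately. This is the source of the dependence on the spectrum. To our knowledge, the resulting rates and their lower bounds are new.

Some tools are borrowed from other areas. The lower bounds hide a decisive event just beyond the horizon, as in delay games [11]. Our interpolation profile follows IMS localization [12], and our choices of switching times follow the arguments of Ekeland [13] and Pliss [14].

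**Notation:** The Euclidean norm is $\|\cdot\|$, and $\mathbb B^n$ is its closed unit ball in $\mathbb R^n$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $A$, $B$ and the safe set. We write $a\asymp b$ if $a\lesssim b\lesssim a$. All ellipsoids are full-dimensional and centered at the origin. For $\theta\in[0,1]$, let $\sigma(\theta)=\theta(1-\theta)$.

## II. Preliminaries

### A. Linear systems with preview

We consider
$$\Sigma:\quad x(t+1)=Ax(t)+Bu(t)+Ed(t),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $d\in D\subseteq\mathbb R^l$. The following assumption is in force throughout.

**Assumption 1.** The safe set $S_{xu}\subseteq\mathbb R^{n+m}$ is a convex compact neighborhood of the origin.

A *$p$-step preview controller* chooses $u(t)$ as a function of $x(0)$ and $d(0),\dots,d(t+p-1)$. Following [1], $\Sigma_p$ denotes the system whose state is $(x(t),d(t),\dots,d(t+p-1))$. An RCIS of $\Sigma_p$ is a subset of $\mathbb R^n\times D^p$ in which every point has an input, with $(x,u)\in S_{xu}$, that leads back into the subset for every newly revealed disturbance. The largest RCIS is $C_{max,p}$. The collaborative system $\mathcal D(\Sigma)$ is (1) with $d$ treated as a control input constrained to $D$.

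### B. Pathwise safety regret

A *scenario* consists of an initial state and an infinite sequence in $D$. It is *survivable* if some input sequence keeps $(x(t),u(t))\in S_{xu}$ for all $t$. The survivable scenarios are thus those occurring in safe trajectories of $\mathcal D(\Sigma)$, and their initial states form $C_{max,co}$.

**Definition 1.** The *pathwise safety regret* $r_p$ is the infimum of the $r\ge0$ for which some $p$-step preview controller achieves
$$(x(t),u(t))\in(1+r)S_{xu}\quad\text{for all }t\ge0$$
in every survivable scenario.

The regret is nonincreasing in $p$.

### C. Geometric and spectral definitions

**Definition 2.** A compact set $Y\subseteq\mathbb R^k$ is *strongly convex* if there is $\kappa>0$ such that
$$(1-\theta)a+\theta b+\kappa\sigma(\theta)\|b-a\|^2\,\mathbb B^k\subseteq Y$$
for all $a,b\in Y$ and $\theta\in[0,1]$.

Ellipsoids are strongly convex. For any vector $e$, the definition gives
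$$\operatorname{dist}\big((1-\theta)a+\theta b+e,\,Y\big)\le\max\{0,\ \|e\|-\kappa\sigma(\theta)\|b-a\|^2\}.\tag{2}$$

Let $\mathcal R$ be the controllable subspace of $(A,B)$, and let $A_c$ be the restriction of $A$ to $\mathcal R$. By [15], $\mathcal R$ has coordinates $h_{i,j}$, $1\le j\le n_i$, in which
$$(Ah)_{i,j}=h_{i,j+1}\ \ (j<n_i),\qquad \operatorname{im}B=\{h\in\mathcal R: h_{i,j}=0\text{ whenever }j<n_i\}.\tag{3}$$
The numbers $n_i$ are the *controllability indices*.

Let $\Pi_s$, $\Pi_0$ and $\Pi_u$ be the spectral projections of $A_c$ for the eigenvalues inside, on and outside the unit circle. We call the modes on the circle *marginal*.

**Definition 3.** The marginal modes are *paired* if the complexification of $\Pi_0\mathcal R$ has coordinates $(P_i,V_i)$ in which the marginal part of $h^+=Ah+Bv$ reads
$$P_i^+=\lambda_i(P_i+V_i),\qquad V_i^+=\lambda_iV_i+b_i^Tv,\qquad|\lambda_i|=1.\tag{4}$$

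Double integrators are the main example. For a single input, the condition says that every eigenvalue of $A_c$ on the circle has multiplicity two. Indeed, each such eigenvalue then has one Jordan block, and subtracting a multiple of $V_i$ from $P_i$ removes the input from the first equation.

Finally, we fix the ramp $F(s)=\sin^2(\pi s/2)$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. It satisfies
$$F'=\pi\sqrt{\sigma(F)},\qquad |F'(s)-F'(s')|\le5|s-s'|.\tag{5}$$

## III. Preview Control by Splicing Safe Plans

In a survivable scenario, a safe plan for the previewed window always exists, but it may not start at the current state. Our controller therefore moves gradually from each plan to the next.

A *pair of plans* of length $q$ consists of two sequences $z^i(t)=(x^i(t),u^i(t))\in S_{xu}$, for $0\le t\le q$ and $i=0,1$. Both must obey (1) with the same disturbances, and $x^1(0)-x^0(0)\in\mathcal R$. Their *gap* $(h,v)=z^1-z^0$ satisfies
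$$h(t+1)=Ah(t)+Bv(t),\qquad h(t)\in\mathcal R,\qquad\|(h(t),v(t))\|\lesssim1.\tag{6}$$

**Definition 4.** An *$\epsilon$-splice* of a pair of plans consists of $y(0),\dots,y(q)\in\mathcal R$ and $w(0),\dots,w(q-1)\in\mathbb R^m$ such that, for $0\le t<q$:

- (S1) $\|y(0)\|\le\epsilon$ and $\|y(q)-h(q)\|\le\epsilon$;
- (S2) $\|y(t+1)-Ay(t)-Bw(t)\|\le\epsilon$;
- (S3) $\operatorname{dist}\big(z^0(t)+(y(t),w(t)),S_{xu}\big)\le\epsilon$.

**Lemma 1.** If every pair of plans of length $q$ has an $\epsilon$-splice, then $r_{2q}\lesssim\epsilon$.

*Proof.* At time $jq$, the controller uses its $2q$ previewed disturbances to select a trajectory $z^{(j)}$ of (1) that lies in $S_{xu}$ on $[jq,(j+2)q]$. It requires $x^{(j)}(jq)-x(jq)\in\mathcal R$, and also $x^{(0)}(0)=x(0)$. Such a plan exists in a survivable scenario, because the surviving state differs from the actual state by an element of $\mathcal R$, whatever inputs were applied.

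Define a reference $(x^{ref},u^{ref})$ as follows. On $[0,q)$ it is $z^{(0)}$. On $[jq,(j+1)q)$, for $j\ge1$, it is $z^{(j-1)}$ plus an $\epsilon$-splice of the pair $z^{(j-1)},z^{(j)}$. The reference stays within $\epsilon$ of $S_{xu}$. It obeys (1) up to errors in $\mathcal R$ of norm at most $3\epsilon$.

Apply $u=u^{ref}+K(x-x^{ref})$, where $A+BK$ is Schur stable on $\mathcal R$. The tracking error starts at zero, stays in $\mathcal R$, and has norm $\lesssim\epsilon$. Hence $\operatorname{dist}((x,u),S_{xu})\lesssim\epsilon$ at all times. Assumption 1 converts this into $(x,u)\in(1+C\epsilon)S_{xu}$. ∎

**Corollary 1.** For all $p\ge2$, $r_p\lesssim1/p$.

*Proof.* Take $(y(t),w(t))=(t/q)(h(t),v(t))$. Conditions (S1) and (S3) hold with zero error, and the error in (S2) is $h(t+1)/q$. ∎

## IV. Upper Bounds for Curved Constraints

### A. Assumptions

**Assumption 2.** The safe set is $S_{xu}=X\times U$, where $X\subseteq\mathbb R^n$ is strongly convex.

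The input set may be a box or any other set allowed by Assumption 1. By (2), a mixture of two plans has spare room of order $\sigma(\theta)\|h(t)\|^2$ in the state constraint. It may have none in the input constraint. We therefore keep the input of the splice on the segment between the two planned inputs, and let the state absorb the error caused by changing $\theta$. The difficulty is that this error spreads to other times, at which the gap $h$ may be very small.

### B. Convergence of $r_p$

The first lemma describes one change of weight. Its parameter $\delta$ trades the error in the dynamics against the use of spare room. Proofs not given in the main text are in the Appendix.

**Lemma 2.** Suppose that (a) there are no marginal modes, or (b) the marginal modes are paired. Then there are a constant $C_1$ and a nonincreasing integer function $L(\delta)$ on $(0,1]$, with
$$L(\delta)\lesssim\log(2/\delta)\ \text{ in case (a)},\qquad L(\delta)\lesssim\delta^{-1/2}\ \text{ in case (b)},$$
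such that the following holds. For every gap of length $L\ge L(\delta)$, there are $\vartheta_t\in[0,1]$ and $e(t)\in\mathcal R$ with $\vartheta_0=0$, $\vartheta_L=1$, $e(0)=e(L)=0$ and
$$\|e(t+1)-Ae(t)+(\vartheta_{t+1}-\vartheta_t)h(t+1)\|\le C_1\delta,\tag{7}$$
$$\|e(t)\|\le C_1\big(\delta+\|h(t)\|^2/\delta\big).\tag{8}$$

In case (a), we wait for a time at which the gap is small relative to its neighbors, and switch there. In case (b), we do the same if the gap drops below $\sqrt\delta$. Otherwise there is spare room throughout the window, and we switch slowly. The resulting velocity errors nearly cancel, because the position gap is bounded.

Combining $N$ small changes of weight gives a splice.

**Lemma 3.** Under Assumption 2 and either hypothesis of Lemma 2, every pair of plans of length $NL(1/N)$, with $N\ge1$ an integer, has an $\epsilon$-splice with $\epsilon\lesssim N^{-2}$.

If all modes lie on one side of the unit circle, errors spread in only one direction of time. A long wait can then be compensated by a large change of weight, which removes the logarithm.

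**Lemma 4.** Suppose that Assumption 2 holds, and that the eigenvalues of $A_c$ lie all strictly inside or all strictly outside the unit circle. Then every pair of plans of length $q$ has an $\epsilon$-splice with $\epsilon\lesssim q^{-2}$.

**Theorem 1.** Under Assumptions 1 and 2, the following bounds hold for all $p\ge2$, with constants independent of $E$ and $D$.

(i) If the marginal modes are paired, then $r_p\lesssim p^{-4/3}$.

(ii) If there are no marginal modes, then $r_p\lesssim p^{-2}\log^2p$.

(iii) If the eigenvalues of $A_c$ lie all strictly inside or all strictly outside the unit circle, then $r_p\lesssim p^{-2}$.

*Proof.* By Corollary 1, it suffices to treat large $p$. For (i) and (ii), take the largest $N$ with $2NL(1/N)\le p$. Then $N\gtrsim p^{2/3}$ in (i) and $N\gtrsim p/\log p$ in (ii). Lemmas 1 and 3 give $r_p\lesssim N^{-2}$. For (iii), apply Lemmas 1 and 4 with $q=\lfloor p/2\rfloor$. ∎

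### C. Special case: strongly convex $S_{xu}$

If the state and input share one curved constraint, then a gap in the state also creates room for the input. No condition on the spectrum is needed.

**Theorem 2.** Suppose that $S_{xu}$ satisfies Assumption 1 and is strongly convex. Then $r_p\lesssim p^{-2}$ for every pair $(A,B)$ and all $p\ge2$.

### D. On the nonemptiness of $C_{max,p}$

The analysis in [1] starts from a horizon at which $C_{max,p}$ is assumed to be nonempty. Our bounds provide such a horizon whenever infinite preview succeeds with a margin.

**Corollary 2.** Let $\epsilon\in(0,1]$. Suppose that every disturbance sequence in $(1+\epsilon)D$ is survivable from a common state $x_0$. Then $\{x_0/(1+\epsilon)\}\times D^p\subseteq C_{max,p}$ for all $p\ge p_0$, where $p_0\lesssim\epsilon^{-1}$. Under the hypotheses of Theorem 1(i), (ii) and (iii), respectively, one can take
$$p_0\lesssim\epsilon^{-3/4},\qquad p_0\lesssim\epsilon^{-1/2}\log(2/\epsilon),\qquad p_0\lesssim\epsilon^{-1/2}.$$

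*Proof.* For such $p$, the regret with disturbance set $(1+\epsilon)D$ is less than $\epsilon$. Run a controller achieving $r=\epsilon$ from $x_0$, and collect the states of $\Sigma_p$ visited under all disturbance sequences. They form an RCIS for the safe set $(1+\epsilon)S_{xu}$ and the disturbance set $(1+\epsilon)D$. Now divide by $1+\epsilon$. ∎

## V. Lower Bounds

A lower bound needs a condition on the disturbances, since $r_p=0$ when $D$ is a single point.

**Assumption 3.** For all $(x,u),(x',u')\in S_{xu}$, we have $x'-Ax-Bu\in ED$.

This holds, for example, if $E=I$ and $D$ is a large enough ball. It makes every sequence in $S_{xu}$ the safe trajectory of some scenario.

### A. Certificates

In this subsection, suppose that
$$\mathbb B^{n+m}\subseteq S_{xu}\subseteq\mathbb B^n\times\mathbb R^m.\tag{9}$$
Fix $\eta_0\in(0,1]$ such that the undisturbed system can reach each point of $\mathcal R\cap\eta_0\mathbb B^n$ from the origin in $n$ steps, with all state-input pairs in $\mathbb B^{n+m}$.

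Consider a solution of $h(t+1)=Ah(t)+Bv(t)$ in $\mathcal R$ and vectors $\xi^\pm(t)\in\mathbb R^n$, for $0\le t\le p$. For $0\le t<p$, define
$$\mu^\pm(t)=A^T\xi^\pm(t+1)-\xi^\pm(t),\qquad\gamma^\pm(t)=B^T\xi^\pm(t+1),\qquad\varrho(t)=\|(h(t),v(t))\|.$$

**Definition 5.** These sequences form a *certificate* of length $p$ if:

- (C1) $\xi^\pm(t)^Th(t)=\pm1$ for all $t$;
- (C2) $\mu^+(0)=\mu^-(0)=0$, and for each $t$ at most one of $\mu^+(t),\mu^-(t)$ is nonzero;
- (C3) either $\gamma^\pm\equiv0$, or $S_{xu}=\mathbb B^n\times[-1,1]^m$ and for each $t$ and $i$ at most one of $\gamma_i^+(t),\gamma_i^-(t),v_i(t)$ is nonzero;
- (C4) $\varrho(t)\le\eta_0$ for all $t$.

The quantities $\xi^\pm(t)^Tx(t)$ can be viewed as two reserves. Their sum is limited at time $0$, and active constraints prevent either from being refilled quickly. At time $p$, the disturbance calls on one of them.

**Lemma 5.** Suppose that Assumption 3 and (9) hold. Given a certificate of length $p\ge2$, let $\nu(0)=\xi^+(0)+\xi^-(0)$, and let $\nu(t)=\mu^+(t)+\mu^-(t)$ for $t\ge1$. Then
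$$2\le\sum_{t=0}^{p-1}\|\nu(t)\|\big(r_p+\varrho(t)^2\big)+r_p\sum_\pm\Big(\|\xi^\pm(p)\|+\sum_{t=0}^{p-1}\|\gamma^\pm(t)\|_1\Big).\tag{10}$$

### B. A lower bound for ellipsoidal constraints

**Theorem 3.** Let Assumptions 1 and 3 hold. Suppose that $S_{xu}$ is an ellipsoid, or that $S_{xu}=X\times U$ with $X$ an ellipsoid. If some controllability index of $(A,B)$ is at least three, then $r_p\gtrsim p^{-2}$ for all $p\ge2$.

For every such system, the pathwise regret fails to decay exponentially. Moreover, Theorems 1(iii) and 2 give its exact order whenever they apply.

## VI. Example: A Planar Mass

Consider two identical axes, each with its own actuator:
$$A=\begin{bmatrix}A_\tau&0\\0&A_\tau\end{bmatrix},\quad B=\begin{bmatrix}b&0\\0&b\end{bmatrix},\qquad A_\tau=\begin{bmatrix}0&1\\-1&\tau\end{bmatrix},\quad b=\begin{bmatrix}0\\1\end{bmatrix}.\tag{11}$$
Without disturbances, each position obeys $\zeta(t+1)-2\zeta(t)+\zeta(t-1)=-(2-\tau)\zeta(t)+u(t)$. This describes a mass on a spring of stiffness $2-\tau$.

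**Theorem 4.** Consider (11) with $S_{xu}=X\times[-1,1]^2$, where $X\subseteq\mathbb R^4$ is any ellipsoid. Under Assumption 3, for all $p\ge2$,
$$r_p\asymp\begin{cases}p^{-1},&|\tau|<2\quad\text{(oscillator)},\\[2pt] p^{-4/3},&\tau=2\quad\text{(double integrator)},\\[2pt] p^{-2}\log^2p,&\tau>2\quad\text{(inverted pendulum)}.\end{cases}$$

Thus neither the exponent $4/3$ nor the logarithmic factor in Theorem 1 can be improved. The oscillator shows that curvature of $X$ alone does not improve Corollary 1. For a small prescribed regret, the exponentially unstable system needs the least preview of the three.

## VII. Conclusion

We compared finite preview with the disturbance collaborative system on each of its safe trajectories. For strongly convex state constraints and separate convex input constraints, we obtained four polynomial upper bounds according to the controllable modes. Each is attained by a system with rich disturbances.

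The bounds are sharp over their classes, but they do not determine the rate of every individual system. Under Assumption 2, marginal Jordan chains of length three or more are covered only by the $O(1/p)$ upper bound. We also do not claim that the horizons in Corollary 2 are optimal. These questions remain for future work.

## Appendix

### A. Proof of Lemma 2

It suffices to treat $L=L(\delta)$, since we can continue with $\vartheta=1$ and $e=0$. We call the vector inside the norm in (7) the *defect*.

On $\mathcal R$, define $\Gamma(k)=-A^k\Pi_s$ for $k\ge0$ and $\Gamma(k)=A^k\Pi_u$ for $k<0$, where negative powers are taken on the unstable subspace. There is $\rho\in(0,1)$ such that
$$\|\Gamma(k)\|\lesssim\rho^{|k|},\qquad\Gamma(k+1)-A\Gamma(k)=\begin{cases}-(\Pi_s+\Pi_u),&k=-1,\\0,&k\ne-1.\end{cases}\tag{12}$$

**Case (a).** Let $H$ be the diameter of $S_{xu}$, and let $\ell$ be the least positive integer with $(H+1)\rho^\ell\le\delta$. Put $L=4\ell$ and $g(t)=\|h(t)\|+\delta$. Choose $s\in\{0,\dots,L\}$ to minimize $g(t)\rho^{-|t-2\ell|}$.

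Comparison with $t=2\ell$ gives $|s-2\ell|\le\ell$. Comparison with an arbitrary $t$ gives
$$\rho^{|t-s|}g(s)\le g(t).$$
Let $\vartheta_t=0$ for $t<s$ and $\vartheta_t=1$ for $t\ge s$, and let $e(t)=\Gamma(t-s)h(s)$. The defect vanishes by (12). Also $\|e(t)\|\lesssim g(t)\le2(\delta+\|h(t)\|^2/\delta)$, which is (8).

The values $e(0)$ and $e(L)$ have norm $\lesssim\rho^\ell\le\delta$. Replacing them by zero creates defects of norm $\lesssim\delta$.

**Case (b).** Put $\ell=\lceil\delta^{-1/2}\rceil$ and $L=9\ell$. We may construct a complex $e$, because taking its real part preserves (7) and (8).

We first explain how to *brake* a pair of coordinates (4) from a value $(P,V)$ in $k\ge1$ steps. For real $j\ge0$, let
$$f(j)=(P+jV)\big(1-F(j/k)\big).$$
Give the pair the value $\lambda^j(f(j),f'(j))$ after $j$ steps. It starts at $(P,V)$ and vanishes for $j\ge k$. With $R=|P|+k|V|$, its size is $\lesssim R$, and $f'$ has Lipschitz constant $\lesssim R/k^2$ by (5). It therefore obeys the unforced dynamics (4) up to errors $\lesssim R/k^2$.

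*Subcase 1: $\|h(t_0)\|\le\sqrt\delta$ for some $t_0\in[3\ell,6\ell]$.* Choose $s\in\{0,\dots,L\}$ to minimize $\|h(t)\|+\delta|t-t_0|$, and put $\eta=\|h(s)\|$. Then
$$\eta\le\sqrt\delta,\qquad|s-t_0|\le\ell,\qquad\|h(t)\|\ge\eta-\delta|t-s|\ \text{ for all }t.$$
Let $\vartheta$ jump from $0$ to $1$ at $s$, as in case (a). If $\eta<2\delta$, then $e=0$ suffices.

Otherwise, let $k=\lfloor\eta/(2\delta)\rfloor$, so that $1\le k\le\ell$ and $\eta/k\le4\delta$. Set $e(t)=0$ for $|t-s|>k$. For $|t-s|\le k$, let the nonmarginal part of $e(t)$ be $\Gamma(t-s)h(s)$. Let the marginal part be zero before $s$, equal to $-\Pi_0h(s)$ at $s$, and braked in the next $k$ steps.

The defect at $t=s-1$ vanishes. Truncating $\Gamma$ creates defects $\lesssim\eta\rho^k\lesssim\eta/k$, and braking creates defects $\lesssim\eta/k$. This proves (7). For $|t-s|\le k$, we have $\|h(t)\|\ge\eta/2$. Hence
$$\|e(t)\|\lesssim k\eta\le\eta^2/(2\delta)\le2\|h(t)\|^2/\delta,$$
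which proves (8).

*Subcase 2: $\|h(t)\|>\sqrt\delta$ throughout $[3\ell,6\ell]$.* It suffices to find $e$ supported in this interval, with $\|e\|\lesssim1$ and defects $\lesssim\ell^{-2}$.

Let $\vartheta_t=F((t-4\ell)/\ell)$ and $\omega_t=\vartheta_{t+1}-\vartheta_t$. The weights $\omega_t$ are nonnegative, sum to one, and vanish outside $[4\ell,5\ell)$. By (5), $\omega_t\lesssim1/\ell$ and $|\omega_{t+1}-\omega_t|\lesssim\ell^{-2}$.

On $[3\ell,6\ell]$, take the nonmarginal part of $e(t)$ to be $\sum_s\omega_s\Gamma(t-s-1)h(s+1)$. It has norm $\lesssim1$. By (12), the only nonmarginal defects come from truncation at the two ends, and they are $\lesssim\rho^\ell\lesssim\ell^{-2}$.

For each marginal pair, write the coordinates of $h(t)$ as $\lambda^t(P_t,V_t)$. By (4) and (6), $V_t=P_{t+1}-P_t$ and $|P_t|\lesssim1$. Write the coordinates of $e(t)$ as $\lambda^t(\hat P_t,\hat V_t)$. Set them to zero for $t\le4\ell$, and for $4\ell\le t<5\ell$ define
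$$\hat P_{t+1}=\hat P_t+\hat V_t-\omega_tP_{t+1},\qquad\hat V_{t+1}=\hat V_t-\omega_tV_{t+1}.$$
These recursions have zero defect. Summation by parts gives
$$|\hat V_t|=\Big|\sum_{s=4\ell}^{t-1}\omega_s(P_{s+2}-P_{s+1})\Big|\lesssim\max_s\omega_s+\sum_s|\omega_{s+1}-\omega_s|\lesssim\frac1\ell.$$
Consequently $|\hat P_t|\lesssim1$ for $t\le5\ell$. Finally, brake the pair between times $5\ell$ and $6\ell$. Here $R\lesssim1$, so its size is $\lesssim1$ and the defects are $\lesssim\ell^{-2}$. ∎

### B. Proof of Lemma 3

Divide the interval into $N$ windows of length $L(1/N)$, indexed by $j=0,\dots,N-1$. Let $J=\max\{2,20C_1/\kappa\}$, where $\kappa$ is the constant of $X$ in Definition 2. For window $j$, put
$$i=\min\{j,N-1-j\},\qquad\Omega=F\Big(\frac{j+1}N\Big)-F\Big(\frac jN\Big),\qquad\delta=\min\Big\{1,\frac J{i+1}\Big\}.$$
Since $\delta\ge1/N$, Lemma 2 provides $\vartheta$ and $e$ on this window. Define
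$$\theta_t=F(j/N)+\Omega\vartheta_t,\qquad y(t)=\theta_th(t)+\Omega e(t),\qquad w(t)=\theta_tv(t).$$
The definitions agree at common endpoints, and (S1) holds with zero error.

On $[0,1]$, we have $F'(s)\le5\min\{s,1-s\}$ and $\sigma(F(s))\ge\min\{s,1-s\}^2$. Therefore
$$\Omega\le\frac{5(i+1)}{N^2},\qquad\Omega\delta\le\frac{5J}{N^2},\qquad\sigma(\theta_t)\ge\frac{i^2}{N^2}.$$
The error in (S2) is $\Omega$ times the defect in (7), so it is $\lesssim N^{-2}$.

For (S3), note that $u^0+w\in U$ by convexity. If $i+1<J$, then $\delta=1$, and $\Omega\|e(t)\|\lesssim N^{-2}$ by (8). If $i+1\ge J$, then $i\ge1$ and
$$\frac{C_1\Omega}{\delta}\le\frac{20C_1i^2}{JN^2}\le\kappa\sigma(\theta_t).$$
In this case, (2) and (8) give $\operatorname{dist}(x^0+y,X)\le C_1\Omega\delta\lesssim N^{-2}$. ∎

### C. Proof of Lemma 4

Linear interpolation handles bounded $q$, so let $q$ be large. We construct weights $\theta_t\in[0,1]$ with $\theta_0=0$ and $\theta_q=1$, and an exact solution of $y(t+1)=Ay(t)+Bw(t)$ in $\mathcal R$. Each $w(t)$ will lie on the segment from $0$ to $v(t)$, and
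$$\|y(t)-\theta_th(t)\|\lesssim q^{-1}\sqrt{\sigma(\theta_t)}\,\|h(t)\|+q^{-2}.\tag{13}$$
This suffices. Condition (S1) follows from $\sigma(0)=\sigma(1)=0$. Condition (S3) follows from (2) and the inequality
$$Ca/q-\kappa a^2\le C^2/(4\kappa q^2),\tag{14}$$
applied with $a=\sqrt{\sigma(\theta_t)}\|h(t)\|$.

*Stable case.* Choose $\beta>0$ with $\|A_c^k\|\lesssim\exp(-\beta k)$. Define
$$g(t)=\|h(t)\|+1/q,\qquad\varphi(t)=\log g(t)+\beta t,\qquad\Phi(t)=\min_{t\le s\le q}\varphi(s).$$
The function $\Phi$ is nondecreasing. Since $1/q\le g\lesssim1$, for large $q$ we have
$$\Lambda:=\Phi(q)-\Phi(0)\ge\varphi(q)-\varphi(0)\ge\beta q/2.$$

We use $\Phi$ as the clock of the ramp. Let $G(a)=F((a-\Phi(0))/\Lambda)$ and $\theta_t=G(\Phi(t))$. Take $y(0)=0$ and $w(t)=\theta_{t+1}v(t)$. Induction gives
$$y(t)-\theta_th(t)=-\sum_{s<t}(\theta_{s+1}-\theta_s)A^{t-s}h(s).$$
A term can be nonzero only if $\Phi(s)<\Phi(s+1)$, which forces $\varphi(s)=\Phi(s)$. For such $s$,
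$$\|A^{t-s}h(s)\|\lesssim g(t)\exp\big(\varphi(s)-\varphi(t)\big)\le g(t)\exp\big(\Phi(s)-\Phi(t)\big).$$
Moreover, $\theta_{s+1}-\theta_s$ is the integral of $G'\ge0$ over $[\Phi(s),\Phi(s+1)]$. Hence
$$\|y(t)-\theta_th(t)\|\lesssim g(t)\int_{-\infty}^{\Phi(t)}G'(a)\exp\big(a-\Phi(t)\big)\,da\le g(t)\Big(\frac{\pi\sqrt{\sigma(\theta_t)}}{\Lambda}+\frac5{\Lambda^2}\Big).$$
The last step uses $G'(a)\le G'(\Phi(t))+5\Lambda^{-2}(\Phi(t)-a)$, which follows from (5). This proves (13).

*Unstable case.* The reversed sequences $\tilde h(t)=h(q-t)$ and $\tilde v(t)=v(q-1-t)$ solve the system with matrices $A_c^{-1}$ and $-A_c^{-1}B$. This system is stable, so the construction above gives $\tilde\theta$, $\tilde y$ and $\tilde w$. Then
$$\theta_t=1-\tilde\theta_{q-t},\qquad y(t)=h(t)-\tilde y(q-t),\qquad w(t)=v(t)-\tilde w(q-1-t)$$
have the required properties, because $\sigma(1-\theta)=\sigma(\theta)$. ∎

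### D. Proof of Theorem 2

In the coordinates (3), define $(Mh)_{i,j}=(j-1)h_{i,j}$. For $j<n_i$, the $(i,j)$ coordinates of $(I+M)(Ah+Bv)$ and of $AMh$ both equal $jh_{i,j+1}$. By (3), there is thus a linear map $Q$ on $\mathcal R\times\mathbb R^m$ with
$$AMh+BQ(h,v)=(I+M)(Ah+Bv).$$
Given a pair of plans of length $q$, let $\theta_t=F(t/q)$ and $\omega_t=\theta_{t+1}-\theta_t$. Define
$$y(t)=\theta_th(t)+\omega_tMh(t),\qquad w(t)=\theta_tv(t)+\omega_tQ(h(t),v(t)).$$
The error in (S2) is $(\omega_{t+1}-\omega_t)Mh(t+1)$, which has norm $\lesssim q^{-2}$.

By (5), $\omega_t\lesssim q^{-1}\sqrt{\sigma(\theta_t)}+q^{-2}$. This gives (S1) with $\epsilon\lesssim q^{-2}$. It also gives
$$\|(y,w)-\theta_t(h,v)\|\lesssim q^{-1}\sqrt{\sigma(\theta_t)}\,\|(h,v)\|+q^{-2}.$$
Applying (2) to $S_{xu}$, and then (14), proves (S3) with $\epsilon\lesssim q^{-2}$. Lemma 1 completes the proof. ∎

### E. Proof of Lemma 5

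Every solution of $y(t+1)=Ay(t)+Bw(t)$ satisfies
$$\xi^\pm(t+1)^Ty(t+1)-\xi^\pm(t)^Ty(t)=\mu^\pm(t)^Ty(t)+\gamma^\pm(t)^Tw(t).\tag{15}$$
Applied to $(h,v)$, this identity and (C1), (C3) give $\mu^\pm(t)\perp h(t)$. Also $\nu(0)\perp h(0)$ by (C1). Hence $\nu(t)\perp h(t)$ for all $t$.

*Two scenarios.* We number time from $-n$. Using (C4), extend $(h,v)$ backward to a solution with $h(-n)=0$ that lies in $\mathbb B^{n+m}$ for $t<0$. Let $(\bar x,\bar u)=0$ for $t<0$. For $0\le t<p$, let
$$\bar x(t)=\sqrt{1-\varrho(t)^2}\,\frac{\nu(t)}{\|\nu(t)\|},\qquad\bar u_i(t)=\operatorname{sign}\big(\gamma_i^+(t)+\gamma_i^-(t)\big).$$
Here $\operatorname{sign}0=0$, and $\bar x(t)=0$ if $\nu(t)=0$. Define
$$z^\pm(t)=\begin{cases}(\bar x(t),\bar u(t))\pm(h(t),v(t)),&t<p,\\ \big(-\xi^\pm(p)/\|\xi^\pm(p)\|,\ 0\big),&t=p,\\ 0,&t>p.\end{cases}$$
Orthogonality, (9) and (C3) show that both sequences lie in $S_{xu}$. By Assumption 3, they are safe trajectories of two survivable scenarios starting at the origin. Since $(h,v)$ solves the undisturbed system, the two disturbance sequences can be chosen to agree up to time $p-2$.

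*The controller's response.* Fix $r>r_p$ and a controller achieving $r$. Its inputs at negative times agree in the two scenarios, so it reaches the same state $x(0)$ in both. Let $(y^\pm,w^\pm)$ be its trajectory in the respective scenario minus $z^\pm$. These differences solve the undisturbed system.

We use $\|x(t)\|\le1+r$ and $\sqrt{1-\varrho^2}\ge1-\varrho^2$. At time $0$, (C1) gives
$$\sum_\pm\xi^\pm(0)^Ty^\pm(0)=\nu(0)^T\big(x(0)-\bar x(0)\big)-2\le\|\nu(0)\|\big(r+\varrho(0)^2\big)-2.$$
If $\mu^\pm(t)\ne0$, then $t\ge1$ and $\mu^\pm(t)=\nu(t)$ by (C2). In that case,
$$\mu^\pm(t)^Ty^\pm(t)\le\|\nu(t)\|\big(r+\varrho(t)^2\big).$$
By (C3) and the choice of $\bar u$, we have $\gamma^\pm(t)^Tw^\pm(t)\le r\|\gamma^\pm(t)\|_1$. The choice of $z^\pm(p)$ gives $\xi^\pm(p)^Ty^\pm(p)\ge-r\|\xi^\pm(p)\|$.

Sum (15) over $0\le t<p$ and both signs, and insert these four estimates. Letting $r$ decrease to $r_p$ gives (10). ∎

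### F. Proof of Theorem 3

Invertible linear changes of the state and input coordinates, and state feedback, preserve $r_p$, Assumption 3 and the controllability indices. We use them to arrange (9). If $S_{xu}$ is an ellipsoid, completing the square turns it into $\mathbb B^{n+m}$. In the product case, we map $X$ to $\mathbb B^n$ and rescale the input.

Let $n_1\ge3$ in (3), and choose $c\in\mathbb R^n$ with $c^Th=h_{1,1}$ on $\mathcal R$. Then $c^TB=c^TAB=0$. Let $h_*$ have coordinates $(-1)^{j-1}$ in the first chain and zero in the others. By (3), $Ah_*+Bv_*=-h_*$ for some $v_*$, and $c^TA^kh_*=(-1)^k$ for $k=0,1,2$.

For $\eta>0$, set $(h(t),v(t))=\eta(-1)^t(h_*,v_*)$ and
$$\eta\,\big(\xi^+(t),\xi^-(t)\big)=\begin{cases}\big((A^T)^2c,\ A^Tc\big),&t=0,\\ \big(A^Tc,\ c\big),&t\text{ odd},\\ \big(c,\ A^Tc\big),&t\ge2\text{ even}.\end{cases}$$
Then (C1) holds and $\gamma^\pm\equiv0$. Furthermore, $\mu^+$ vanishes at $0$ and at odd times, while $\mu^-$ vanishes at even times. For small $\eta$, this is therefore a certificate, and (10) gives
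$$2\le C_2p\,(r_p/\eta+\eta).$$
Take $\eta=1/(C_2p)$, after enlarging $C_2$ so that (C4) holds. It follows that $r_p\ge(C_2p)^{-2}$. ∎

### G. Proof of Theorem 4

For $\tau=2$, the coordinates $P=x_1$ and $V=x_2-x_1$ put each axis in the form (4). For $\tau>2$, there are no marginal modes. The upper bounds thus follow from Corollary 1 and Theorem 1.

For the lower bounds, it suffices by monotonicity to treat large $p$. If $T$ maps $X$ onto $\mathbb B^4$, then replacing $(h,\xi^\pm)$ by $(Th,T^{-T}\xi^\pm)$ preserves (C1) and the vanishing conditions in (C2) and (C3). It changes norms only by constant factors. We may therefore construct the certificates in the coordinates (11).

*Certificates from scalar sequences.* Let $\mathcal L\zeta(t)=\zeta(t+1)-\tau\zeta(t)+\zeta(t-1)$. Suppose that $\zeta,\psi:\mathbb Z\to\mathbb R$ satisfy
$$\psi\,\mathcal L\zeta\equiv0,\qquad\zeta\,\mathcal L\psi\equiv0,\qquad\psi(0)\zeta(1)-\psi(1)\zeta(0)=1,\tag{16}$$
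and that $\mathcal L\psi$ vanishes outside $2L\mathbb Z$ for some integer $L\ge3$. Put $a(t)=(\zeta(t-1),\zeta(t))$ and $\chi(t)=(-\psi(t),\psi(t-1))$. Direct computation gives
$$a(t+1)=A_\tau a(t)+b\,\mathcal L\zeta(t),\qquad A_\tau^T\chi(t+1)-\chi(t)=(0,-\mathcal L\psi(t)),\qquad b^T\chi(t+1)=\psi(t).$$
Hence $\chi(t)^Ta(t)$ is constant, and it equals $1$ by (16). Define
$$h(t)=\big(a(t-1),-a(t-2)\big),\qquad v(t)=\big(\mathcal L\zeta(t-1),-\mathcal L\zeta(t-2)\big),$$
$$\xi^+(t)=\big(\chi(t-1),0\big),\qquad\xi^-(t)=\big(0,\chi(t-2)\big).$$
Conditions (C1) and (C3) follow from the identities above and (16). Condition (C2) holds because $\mu^+$ is supported in $1+2L\mathbb Z$ and $\mu^-$ in $2+2L\mathbb Z$. Condition (C4) holds if $\sup|\zeta|$ is below a fixed constant.

*Oscillator.* Write $\tau=2\cos\alpha$ with $0<\alpha<\pi$. Take $\zeta(t)=\eta\sin\alpha t$ and $\psi(t)=\cos(\alpha t)/(\eta\sin\alpha)$. Then $\mathcal L\zeta=\mathcal L\psi=0$, and (16) holds. Inequality (10) gives $1\lesssim\eta+pr_p/\eta$. Fixing $\eta$ small enough yields $r_p\gtrsim1/p$.

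*The construction for $\tau\ge2$.* Let $s_t$ solve $\mathcal Ls=0$ with $s_0=0$ and $s_1=1$. This sequence is odd and increasing. For $3\le L\le p$, define $W$ by
$$W(t)=s_t\ \text{ for }|t|\le L,\qquad W(t+2L)=-W(t).$$
Then $W$ vanishes at even multiples of $L$. The sequence $\mathcal LW$ is supported on odd multiples of $L$, where its magnitude is $\Delta=s_{L+1}-s_{L-1}$. Consequently,
$$\zeta(t)=\eta W(t)/s_L,\qquad\psi(t)=W(t+L)/\eta$$
satisfy (16) and the support condition. Fix $\eta$, independently of $L$ and $p$, small enough for (C4).

We estimate the terms of (10). All $\xi^\pm(t)$, and hence $\nu(0)$, have norm $\lesssim s_L$. There are $\lesssim p/L$ further times with $\nu(t)\ne0$, and at those times $\|\nu(t)\|\lesssim\Delta\lesssim s_L$. Whenever $\nu(t)\ne0$, the vector $(h(t),v(t))$ involves only values of $\zeta$ within three steps of $2L\mathbb Z$, so $\varrho(t)\lesssim1/s_L$. Finally, $\sum_t\|\gamma^\pm(t)\|_1\lesssim(p/L)\sum_{j=1}^Ls_j$. We obtain
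$$2\le C_3\Big(\frac1{s_L}+\frac{p\,\Delta}{Ls_L^2}+r_p\,\frac pL\sum_{j=1}^Ls_j\Big).\tag{17}$$

*Double integrator.* Here $s_t=t$ and $\Delta=2$, so (17) gives
$$2\le C_3\big(1/L+2p/L^3+r_ppL\big).$$
Take $L=\lceil(4C_3p)^{1/3}\rceil$. For large $p$, we have $3\le L\le p$, and the first two terms contribute at most $1$. Hence $r_p\ge1/(C_3pL)\gtrsim p^{-4/3}$.

*Inverted pendulum.* Here $s_t=\sinh(\beta t)/\sinh\beta$, where $\tau=2\cosh\beta$ and $\beta>0$. Thus $\sum_{j\le L}s_j\lesssim s_L$, and (17) gives
$$2\le C_4\,\frac pL\Big(\frac1{s_L}+r_ps_L\Big).$$
Take the least $L$ with $Ls_L\ge C_4p$. For large $p$, we have $3\le L\le p$, $L\asymp\log p$ and $s_L\asymp p/L$. The first term contributes at most $1$. Hence $r_p\ge L/(C_4ps_L)\gtrsim p^{-2}\log^2p$. ∎
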